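\documentclass[12pt,authoryear]{elsarticle}
\journal{}

\makeatletter
\def\ps@pprintTitle{%
 \let\@oddhead\@empty
 \let\@evenhead\@empty
 \def\@oddfoot{\hfill\thepage}%
 \let\@evenfoot\@oddfoot}
\makeatother

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[bookmarksnumbered,colorlinks=true]{hyperref}
\usepackage{mathtools}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\leqdef}{\vcentcolon=}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The Lamkin--Tkocz inequality for signed summands: Log-convexity of one-sided and central moments of sample means}
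\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,X_2,\ldots$ be i.i.d.\ real random variables with mean $\mu$ and a finite $p$th absolute moment, and let $\bar X_n$ be the average of the first $n$ of them. Lamkin and Tkocz conjectured, and Gon\c{c}alves, Madrid and Ramos proved, that $\EE(\bar X_n^p)$ is log-convex in $n$ when $p \geq 1$ and the summands are nonnegative. We show that, for $p \geq 3$, only the mean needs to be nonnegative: if $\mu \geq 0$, then $\EE[(\bar X_n)_+^p]$ is log-convex. Neither $p \geq 3$ nor $\mu \geq 0$ can be relaxed. We deduce that, for $p > 0$, the risk $\EE|\bar X_n - \mu|^p$ is log-convex in the sample size for all such distributions if and only if $p = 2$ or $p \geq 3$. The same classification holds for summands in a separable Hilbert space or in $L^p$. The main step is a majorization theorem for products of positive parts of independent sample means, with cubic stop-loss test functions. For exchangeable summands with an arbitrary mean, we also prove that $\EE f(\bar X_n)$ is convex in $n$ whenever $f''$ is nonnegative and convex and $f(X_1)$ is integrable.
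\end{abstract}

\begin{keyword}
Central moments, log-convexity, majorization, moments of averages, Popoviciu's inequality, stop-loss order
\MSC[2020]{Primary: 60E15; Secondary: 26D15, 60G09, 60G50}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $X_1,X_2,\ldots$ be i.i.d.\ real random variables with mean $\mu$, and write $\bar X_n = n^{-1}(X_1 + \cdots + X_n)$. For a convex function $f$, Jensen's inequality shows that $\EE f(\bar X_n)$ is nonincreasing in $n$. A basic example is the risk of the sample mean as an estimator of $\mu$,
\[
R_n = \EE|\bar X_n - \mu|^p, \qquad p \geq 1.
\]
So an extra observation never hurts, and one may ask whether each observation helps less than the previous one. Convexity of $\{R_n\}$ says that the absolute gain $R_n - R_{n+1}$ is nonincreasing. Log-convexity, that is, $R_n^2 \leq R_{n-1}R_{n+1}$, is the stronger statement that the relative gain $1 - R_{n+1}/R_n$ is nonincreasing.

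Three-term inequalities of this type were investigated by \citet{LamkinTkocz2022} for nonnegative summands. They settled the behavior of $\EE(\bar X_n^p)$ for $p < 1$ and conjectured that this sequence is log-convex for $p > 1$. They also raised the question of going beyond power functions, and observed that log-convexity can fail for $f(x) = \max\{x - a,0\}$; see their Remark~9. \citet{JiaoLi2026} verified the conjecture for Gamma summands and, when $p$ is an integer, for Poisson summands.

\citet{Ouimet2026} proved the Bernoulli case by fixing the number of successes in a pooled sample and comparing, in convex order, the products of the two means obtained from a balanced and from an unbalanced split. \citet{GoncalvesMadridRamos2026} established such a comparison for every pooled sample of nonnegative numbers and any number of blocks, and thereby proved the whole conjecture.

These results do not cover $R_n$, because centered summands take both signs. Moreover, the comparison for a fixed pooled sample is then false. Split $(1,1,-1,-1)$ at random into two blocks, and multiply the two block means. The $p$th absolute moment of the product is $1/3$ for block sizes $(2,2)$ and $3^{-p}$ for block sizes $(1,3)$, which is the wrong order for all $p > 1$. Taking positive parts of the block means does not repair this: for the sample $(3,3,-2,-2)$, their product is positive with probability $2/3$ for sizes $(2,2)$ and is always zero for sizes $(1,3)$. A proof for signed summands must therefore use independence, and not only exchangeability.

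This paper extends the Lamkin--Tkocz inequality to signed summands and finds the exact range of exponents in which the extension holds. For $p \geq 3$, we prove that the $p$th moment of the positive part of $\bar X_n$ is log-convex as soon as $\mu \geq 0$. It follows that $\{R_n\}$ is log-convex for every distribution with a finite $p$th moment when $p = 2$ or $p \geq 3$. For every other $p > 0$, even convexity fails infinitely often for a fair coin. The proof places an auxiliary random variable between the balanced and the unbalanced products. One of the two resulting comparisons comes from a factorization of $(u+v)_+^3$. The other comes from a tangent-line bound, together with an estimate for the event that a partial sum changes sign at its last step. A separate induction gives ordinary convexity with no condition on the mean and with exchangeability in place of independence.

Section~\ref{sec:definitions} introduces the notation and the stochastic order that we use. Section~\ref{sec:results} states the theorems and the three lemmas behind them, and Section~\ref{sec:proofs} contains the proofs.

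\section{Definitions and notation}\label{sec:definitions}

We use $\N = \{1,2,\ldots\}$, $x_+ = \max\{x,0\}$, $x_- = \max\{-x,0\}$, $x_\pm^p = (x_\pm)^p$, $S_n = X_1 + \cdots + X_n$ and $\bar X_n = S_n/n$. For a sequence $\{a_n\}_{n \geq 1}$, put
\[
\delta^2 a_n \leqdef a_{n-1} - 2a_n + a_{n+1}, \qquad n \geq 2.
\]
The sequence is convex if $\delta^2 a_n \geq 0$ for all $n \geq 2$. A nonnegative sequence is log-convex if $a_n^2 \leq a_{n-1}a_{n+1}$ for all $n \geq 2$, and strictly log-convex if all these inequalities are strict. Log-convex sequences are convex, by the arithmetic--geometric mean inequality. If $\{a_n(t)\}_{n \geq 1}$ is log-convex for each $t$ and $\lambda$ is a measure, then
\begin{equation}\label{eq:mixture}
\int a_n \,\rd\lambda \leq \int \sqrt{a_{n-1}a_{n+1}} \,\rd\lambda \leq \left(\int a_{n-1} \,\rd\lambda\right)^{1/2}\left(\int a_{n+1} \,\rd\lambda\right)^{1/2}.
\end{equation}
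Hence sums and convergent integrals of log-convex sequences are log-convex. The resulting inequality at $n$ is strict if it is strict for a set of $t$ of positive measure.

For nonnegative random variables $U$ and $V$ with finite third moments, we write $U \succeq_3 V$ if
\[
\EE(U - z)_+^3 \geq \EE(V - z)_+^3 \qquad \text{for every } z \geq 0.
\]
These test functions are familiar from tail bounds for sums of independent random variables; see \citet{Eaton1974} and \citet{Pinelis1994}. The beta integral gives
\begin{equation}\label{eq:power.mixture}
x_+^p = \frac{p(p-1)(p-2)(p-3)}{6}\int_0^\infty (x - z)_+^3\, z^{p-4} \,\rd z, \qquad p > 3.
\end{equation}
By Tonelli's theorem, $U \succeq_3 V$ therefore implies $\EE(U^p) \geq \EE(V^p)$ for every $p \geq 3$.

Finally, $\boldsymbol{n} \in \N^d$ majorizes $\boldsymbol{m} \in \N^d$ if the two vectors have the same sum and, for each $r$, the sum of the $r$ largest entries of $\boldsymbol{n}$ is at least the corresponding sum for $\boldsymbol{m}$. In that case, $\boldsymbol{m}$ can be reached from $\boldsymbol{n}$, up to a permutation, by finitely many steps that replace a pair of entries $(m-1,k+1)$ by $(m,k)$, where $2 \leq m \leq k$; see \citet[Section~5.D]{MarshallOlkinArnold2011}.

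\section{Results}\label{sec:results}

Our first theorem replaces the assumption $X_1 \geq 0$ in the Lamkin--Tkocz inequality by $\EE(X_1) \geq 0$, for exponents $p \geq 3$.

\begin{theorem}\label{thm:one.sided}
Let $X_1,X_2,\ldots$ be i.i.d.\ real random variables, and define
\[
b_n(p) \leqdef \EE[(\bar X_n)_+^p], \qquad n \in \N.
\]
If $p \geq 3$, $\EE|X_1|^p < \infty$ and $\EE(X_1) \geq 0$, then
\begin{equation}\label{eq:main}
b_n(p)^2 \leq b_{n-1}(p)\,b_{n+1}(p), \qquad n \geq 2.
\end{equation}
This is sharp in the following three respects.
\begin{enumerate}
\item[\textup{(i)}] For each $n \geq 2$, equality holds in \eqref{eq:main} for some centered two-point distribution.
\item[\textup{(ii)}] For each $p \in (0,3)$, there is a centered two-point distribution for which \eqref{eq:main} fails for infinitely many $n$.
\item[\textup{(iii)}] For each $p > 0$ and $\varepsilon > 0$, there is a distribution on $\{-1,1\}$ with mean in $(-\varepsilon,0)$ for which \eqref{eq:main} fails for infinitely many $n$.
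\end{enumerate}
\end{theorem}

A centered distribution satisfies the hypothesis on the mean both before and after a change of sign. This leads to a complete classification of the power losses, symmetric or not, under which the risk of the sample mean is always log-convex.

\begin{theorem}\label{thm:central}
Let $p > 0$, let $\alpha,\beta \geq 0$ with $\alpha + \beta > 0$, and set $\ell(x) = \alpha x_+^p + \beta x_-^p$. For i.i.d.\ real random variables with $\EE|X_1|^{\max\{p,1\}} < \infty$ and mean $\mu$, define $R_n \leqdef \EE\,\ell(\bar X_n - \mu)$. The following statements are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The sequence $\{R_n\}_{n \geq 1}$ is log-convex for every such distribution.
\item[\textup{(b)}] For every two-point distribution, $\delta^2 R_n \geq 0$ for all sufficiently large $n$.
\item[\textup{(c)}] Either $p \geq 3$, or $p = 2$ and $\alpha = \beta$.
\end{enumerate}
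If \textup{(c)} holds, $\alpha\beta > 0$ and $X_1$ is not almost surely constant, then $\{R_n\}_{n \geq 1}$ is strictly log-convex.
\end{theorem}

\begin{corollary}\label{cor:vector}
Let $p = 2$ or $p \geq 3$. Let $X_1,X_2,\ldots$ be i.i.d.\ strongly measurable random vectors in a separable real Hilbert space, or in a real space $L^p(\lambda)$ with $\lambda$ a $\sigma$-finite measure. Assume that $\EE\|X_1\|^p < \infty$, and let $\mu = \EE(X_1)$. Then $\{\EE\|\bar X_n - \mu\|^p\}_{n \geq 1}$ is log-convex, and strictly so unless $X_1$ is almost surely constant.
\end{corollary}

No other exponent is possible, since every nonzero space contains a line. The corollary applies, for instance, to the integrated error $\EE\int|F_n - F|^p \,\rd\lambda$ of an empirical distribution function $F_n$, for any distribution function $F$ and any finite Borel measure $\lambda$ on $\R$.

Inequality \eqref{eq:main} is a consequence of the next theorem. It is a counterpart, for signed summands, of the convex-order comparisons in \citet[Lemma~3.2]{Ouimet2026} and \citet[Corollary~2]{GoncalvesMadridRamos2026}.

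\begin{theorem}\label{thm:product}
Let $X_1,X_2,\ldots$ be i.i.d.\ with $\EE|X_1|^3 < \infty$ and $\EE(X_1) \geq 0$. For $\boldsymbol{n} = (n_1,\ldots,n_d) \in \N^d$, define
\[
\Pi_{\boldsymbol{n}} \leqdef \prod_{i=1}^d \big(\bar X^{(i)}_{n_i}\big)_+,
\]
where $\bar X^{(1)}_{n_1},\ldots,\bar X^{(d)}_{n_d}$ are the means of disjoint blocks of the sequence, of sizes $n_1,\ldots,n_d$. If $\boldsymbol{n}$ majorizes $\boldsymbol{m} \in \N^d$, then $\Pi_{\boldsymbol{n}} \succeq_3 \Pi_{\boldsymbol{m}}$.
\end{theorem}

The second example in Section~\ref{sec:intro} shows that Theorem~\ref{thm:product} is false for exchangeable summands, and Theorem~\ref{thm:one.sided}(iii) shows that it is false for negative means. Ordinary convexity of the moments survives the loss of both assumptions.

\begin{theorem}\label{thm:convex}
Let $I \subseteq \R$ be an interval, and let $f \in C^2(I)$ be such that $f''$ is nonnegative and convex. Let $n \geq 2$, and let $X_1,\ldots,X_{n+1}$ be exchangeable $I$-valued random variables such that $X_1$ and $f(X_1)$ are integrable. Then
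\begin{equation}\label{eq:convex}
2\,\EE f(\bar X_n) \leq \EE f(\bar X_{n-1}) + \EE f(\bar X_{n+1}).
\end{equation}
In particular, this applies to $f(x) = (x-a)_+^p$ and $f(x) = |x - a|^p$ for every $a \in \R$ and $p \geq 3$.
\end{theorem}

For $n = 2$, \eqref{eq:convex} is the inequality of \citet{Popoviciu1965}, which holds for every convex $f$. Theorem~\ref{thm:convex} covers sampling without replacement. For Bernoulli summands, it says that the Bernstein polynomials of $f$ form a convex sequence at each point of $[0,1]$. That property was studied under sign conditions on higher derivatives by \citet{AramaRipianu1961}; see also \citet{Horova1968}.

\begin{remark}
Suppose that $X_1$ takes both signs and has a nonzero mean. For $p \geq 3$, Theorem~\ref{thm:convex} shows that the noncentral absolute moment $\EE|\bar X_n|^p$ is convex in $n$. We do not settle whether it is always log-convex for i.i.d.\ summands.
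\end{remark}

Theorem~\ref{thm:product} rests on the following two lemmas.

\begin{lemma}\label{lem:four.term}
Let $U$ and $V$ be independent random variables with finite third absolute moments and nonnegative means. For $c \in \R$ and $\sigma \geq \tau \geq 0$,
\begin{equation}\label{eq:four.term}
\begin{aligned}
&\EE(c + \sigma U + \sigma V)_+^3 + \EE(c + \tau U + \tau V)_+^3 \\
&\qquad \geq \EE(c + \tau U + \sigma V)_+^3 + \EE(c + \sigma U + \tau V)_+^3.
\end{aligned}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:crossing}
Under the assumptions of Theorem~\ref{thm:product}, for every $m \geq 2$ and $y \geq 0$,
\[
\EE\big[(S_{m-1})_-\,(S_m - y)_+^2\big] \leq \EE\big[X_m\,(S_m - y)_+^2\big].
\]
\end{lemma}

Lemma~\ref{lem:four.term} belongs to a known family of convolution inequalities of Ra\c{s}a type; see \citet{KomisarskiRajba2018,KomisarskiRajba2021}. Its case $\tau = 0$, for centered variables, is a standard tool in the study of sharp Rosenthal inequalities; see \citet{Utev1985} and \citet{FigielEtAl1997}. We include a short proof of the form that we need. The necessity of the conditions on $p$ comes from the last lemma.

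\begin{lemma}\label{lem:oscillation}
Let $\ell$ be as in Theorem~\ref{thm:central}, and suppose that condition \textup{(c)} fails. Then there is a centered two-point distribution for which $\delta^2\,\EE\,\ell(\bar X_n) < 0$ for infinitely many $n$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:four.term}}

For $r \geq 0$ and $y \in \R$, put
\[
G_r(y) = \EE(rU + c + y)_+, \qquad H_r(y) = \EE(rV - y)_+.
\]
The function $r \mapsto G_r(y)$ is convex. By Jensen's inequality and $\EE(U) \geq 0$,
\[
G_r(y) \geq (r\,\EE(U) + c + y)_+ \geq G_0(y).
\]
A convex function on $[0,\infty)$ that is smallest at $0$ is nondecreasing, so $G_\sigma \geq G_\tau$. In the same way, $H_\sigma \geq H_\tau$.

For all $u,v \in \R$, we have
\[
(u + v)_+^3 = 6\int_{\R} (u + y)_+(v - y)_+ \,\rd y.
\]
By independence and Tonelli's theorem, $\EE(c + rU + r'V)_+^3 = 6\int_\R G_r(y)H_{r'}(y) \,\rd y$ for $r,r' \geq 0$, and this quantity is finite. The difference between the two sides of \eqref{eq:four.term} is thus
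\[
6\int_{\R}\{G_\sigma(y) - G_\tau(y)\}\{H_\sigma(y) - H_\tau(y)\} \,\rd y \geq 0.
\]

\subsection{Proof of Lemma~\ref{lem:crossing}}

Apply Lemma~\ref{lem:four.term} with $U = S_{i-1}$, $V = X_i$, $c = -y$, $\sigma = 1$ and $\tau = 0$. Since $(-y)_+ = 0$, we get
\[
\EE(S_i - y)_+^3 \geq \EE(S_{i-1} - y)_+^3 + \EE(X_1 - y)_+^3, \qquad i \geq 2.
\]
Hence $\EE(S_m - y)_+^3 \geq m\,\EE(X_1 - y)_+^3$. By symmetry, $\EE(X_m \mid S_m) = S_m/m$, and so
\begin{equation}\label{eq:crossing.lower}
\EE[X_m(S_m - y)_+^2] = \frac{1}{m}\EE[S_m(S_m - y)_+^2] \geq \frac{1}{m}\EE(S_m - y)_+^3 \geq \EE(X_1 - y)_+^3.
\end{equation}
On the other hand,
\begin{equation}\label{eq:crossing.upper}
s_-\,(s + x - y)_+^2 \leq (x - y)_+^3, \qquad s,x \in \R.
\end{equation}
Indeed, if the left-hand side is nonzero, then $s_-$ and $s + x - y$ are positive numbers whose sum is $x - y$. Take $s = S_{m-1}$ and $x = X_m$ in \eqref{eq:crossing.upper}, take expectations, and use \eqref{eq:crossing.lower}.

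\subsection{Proof of Lemma~\ref{lem:oscillation}}

Here $0 < p < 3$. Let $X_1$ be bounded and centered, and put $M_n = \EE\,\ell(S_n)$, so that $\EE\,\ell(\bar X_n) = n^{-p}M_n$. Since $\EE(S_n^4) = O(n^2)$, we have $M_n = O(n^{p/2})$. Taylor's formula for large $|s|$, and local boundedness for the remaining $s$, give a constant $C$ such that
\[
|\EE\,\ell(s + X_1) - \ell(s)| \leq C(1 + |s|)^{p-2}, \qquad s \in \R.
\]
It follows that $M_{n+1} - M_n = O(n^{(p-2)_+/2})$. Expanding $(1 \pm 1/n)^{-p}$ and using $p < 3$, we obtain
\[
n^p\,\delta^2(n^{-p}M_n) = \delta^2 M_n - \frac{p}{n}(M_{n+1} - M_{n-1}) + O(n^{p/2-2}) = \delta^2 M_n + o(n^{-1/2}).
\]
It is therefore enough to find a centered two-point distribution such that
\begin{equation}\label{eq:oscillation.goal}
\liminf_{n \to \infty} \sqrt{n}\;\delta^2 M_n < 0.
\end{equation}

Suppose first that $p \neq 2$, and let $X_1$ be uniform on $\{-1,1\}$. Then $M_n = \frac{1}{2}(\alpha + \beta)\EE|S_n|^p$. A change of variables shows that
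\[
\int_0^\infty \Big\{\cos(tx) - 1 + \tfrac{1}{2}t^2x^2\,\mathbf{1}_{\{p > 2\}}\Big\}\frac{\rd t}{t^{p+1}}
\]
is a constant multiple of $|x|^p$. The constant is finite, and it is nonzero because the integrand has a fixed sign. We have $\EE\cos(tS_n) = (\cos t)^n$ and $\EE(S_n^2) = n$, and $\delta^2$ annihilates affine sequences. Thus, for some $\gamma \neq 0$ that does not depend on $n$,
\begin{equation}\label{eq:fourier}
\delta^2 M_n = \gamma\int_0^\infty (\cos t)^{n-1}(1 - \cos t)^2\,\frac{\rd t}{t^{p+1}}.
\end{equation}
On the set where $\cos t \geq 0$, write $t = 2k\pi + r$ with $|r| \leq \pi/2$, and use $\cos r \leq e^{-r^2/2}$ and $1 - \cos r \leq r^2/2$. The interval with $k = 0$ contributes $O(n^{p/2-2})$ to the integral. The intervals with $k \geq 1$ contribute $O(n^{-5/2}\sum_{k \geq 1}k^{-p-1})$. Both terms are $o(n^{-1/2})$.

On the set where $\cos t < 0$, the integrand has the sign $(-1)^{n-1}$. The absolute value of its integral over $[\pi,\pi + n^{-1/2}]$ is already at least
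\[
5^{-p-1}n^{-1/2}\Big(1 - \frac{1}{2n}\Big)^{n-1} \geq \frac{5^{-p-1}}{2}\,n^{-1/2}.
\]
Letting $n \to \infty$ in \eqref{eq:fourier} along the parity class for which $(-1)^{n-1}\gamma < 0$ proves \eqref{eq:oscillation.goal}.

Suppose now that $p = 2$, so that $\alpha \neq \beta$. After a change of sign, we may assume that $\alpha > \beta$. Let $X_1$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then $M_n = 2\beta n + (\alpha - \beta)\EE(S_n)_+^2$, and hence
\[
\delta^2 M_n = (\alpha - \beta)\,\EE\,g(S_{n-1}), \qquad g(s) \leqdef s_+^2 - 2\,\EE(s + X_1)_+^2 + \EE(s + X_1 + X_2)_+^2.
\]
The function $g$ vanishes for $s \geq 2$ and for $s \leq -4$, while $g(0) = -4/9$ and $g(-3) = 1/9$. For $n = 3k+1$, we can write $S_{n-1} = 3(K - k)$ with $K \sim \operatorname{Binomial}(3k,1/3)$. Since $\PP(K = k-1)/\PP(K = k) = 2k/(2k+1) \leq 1$,
\[
\EE\,g(S_{3k}) = -\frac{4}{9}\PP(K = k) + \frac{1}{9}\PP(K = k-1) \leq -\frac{1}{3}\PP(K = k).
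\]
Stirling's formula gives $\PP(K = k) \sim (4\pi k/3)^{-1/2}$, and \eqref{eq:oscillation.goal} follows.

\subsection{Proof of Theorem~\ref{thm:product}}\label{sec:proof.product}

We first treat two blocks. Fix $2 \leq m \leq k$. We shall prove that
\begin{equation}\label{eq:two.blocks}
\Pi_{(m-1,k+1)} \succeq_3 \Pi_{(m,k)}.
\end{equation}
Set
\[
j = k - m + 1, \qquad \kappa = \frac{(m-1)(k+1)}{mk} = 1 - \frac{j}{mk}.
\]
Let $S$, $T$, $U$ and $V$ be the sums of four disjoint blocks of the sequence, of respective sizes $m-1$, $m-1$, $1$ and $j$. Then $A = S + U$ and $B = T + V$ are independent sums of $m$ and $k$ terms. Define
\[
Y = S_+(T + U + V)_+, \qquad Z = \kappa A_+B_+.
\]
After division by $(m-1)(k+1)$, these two variables have the laws of $\Pi_{(m-1,k+1)}$ and $\Pi_{(m,k)}$. So \eqref{eq:two.blocks} is equivalent to $Y \succeq_3 Z$. Fix $z \geq 0$, let $\varphi(x) = (x - z)_+^3$, and introduce the intermediate variable
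\begin{equation}\label{eq:W}
W \leqdef S_+B + T_+A - S_+T_+ = AB - (U - S_-)(V - T_-).
\end{equation}
The two expressions agree because $A - S_+ = U - S_-$ and $B - T_+ = V - T_-$. For nonnegative summands, $W$ reduces to $SB + TU$, a quantity that also appears in the verification of the averaging matrix of \citet{GoncalvesMadridRamos2026}. We will show that
\[
\EE\,\varphi(Y) \geq \EE\,\varphi(W) \geq \EE\,\varphi(Z).
\]
All the expectations below are finite, since each integrand is bounded by a polynomial of degree at most three in each of the independent variables $|S|$, $|T|$, $|U|$ and $|V|$.

\medskip
\noindent\emph{Step 1: comparison of $Y$ and $W$.} For $s,t \in \R$, let
\begin{align*}
L(s,t) &= \EE\,\varphi\{s_+(t + U + V)\}, \\
Q(s,t) &= \EE\,\varphi\{s_+(t + V) + t_+(s + U) - s_+t_+\}.
\end{align*}
Since $\varphi$ vanishes on $(-\infty,0]$, we have $\EE\,\varphi(Y) = \EE\,L(S,T)$. Also, $\EE\,\varphi(W) = \EE\,Q(S,T)$. We claim that
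\begin{equation}\label{eq:symmetrized}
L(s,t) + L(t,s) \geq Q(s,t) + Q(t,s), \qquad s,t \in \R.
\end{equation}
By symmetry, we may take $s \geq t$. If $s \leq 0$, all four terms vanish. If $s > 0$, then
\begin{align*}
L(s,t) &= \EE\,\varphi(st + sU + sV), & L(t,s) &= \EE\,\varphi(st + t_+U + t_+V), \\
Q(s,t) &= \EE\,\varphi(st + t_+U + sV), & Q(t,s) &= \EE\,\varphi(st + sU + t_+V).
\end{align*}
When $t \leq 0$, the formula for $L(t,s)$ holds because both of its sides are zero. Thus \eqref{eq:symmetrized} is Lemma~\ref{lem:four.term} with $c = st - z$, $\sigma = s$ and $\tau = t_+$. As $S$ and $T$ are i.i.d., integrating \eqref{eq:symmetrized} yields
\begin{equation}\label{eq:step.one}
\EE\,\varphi(Y) \geq \EE\,\varphi(W).
\end{equation}

\medskip
\noindent\emph{Step 2: comparison of $W$ and $Z$.} We claim that
\begin{equation}\label{eq:step.two}
\EE[\varphi'(Z)(W - Z)] \geq 0.
\end{equation}
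The factor $\varphi'(Z) = 3(Z - z)_+^2$ is a function of $(A,B)$ that vanishes unless $A > 0$ and $B > 0$. On that event, \eqref{eq:W} gives
\begin{equation}\label{eq:W.minus.Z}
W - Z = \frac{j}{mk}AB - (U - S_-)(V - T_-).
\end{equation}
By symmetry within each sum, $\EE(U \mid A) = A/m$ and $\EE(V \mid B) = jB/k$. The pairs $(S,U)$ and $(T,V)$ are independent, so $\EE(UV \mid A,B) = jAB/(mk)$. Therefore,
\begin{equation}\label{eq:two.terms}
\begin{aligned}
\EE[\varphi'(Z)(W - Z)]
&= \EE\big[\varphi'(Z)\{UV - (U - S_-)(V - T_-)\}\big] \\
&= \EE[\varphi'(Z)\,S_-V] + \EE[\varphi'(Z)\,T_-(U - S_-)].
\end{aligned}
\end{equation}
Conditioning on $(S,U,B)$ shows that the first term on the last line equals
\[
\frac{j}{k}\,\EE[\varphi'(Z)\,S_-B],
\]
which is nonnegative because $B > 0$ wherever $\varphi'(Z) \neq 0$. For the second term, condition on $(T,V) = (t,v)$, and put $b = t + v$. The conditional expectation is zero if $b \leq 0$. If $b > 0$, it equals
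\[
3\kappa^2b^2\,t_-\;\EE\Big[\Big(A - \frac{z}{\kappa b}\Big)_+^2(U - S_-)\Big].
\]
This is nonnegative by Lemma~\ref{lem:crossing}, since $(S,U,A)$ has the law of $(S_{m-1},X_m,S_m)$. Both terms in \eqref{eq:two.terms} are thus nonnegative, which proves \eqref{eq:step.two}.

Combining \eqref{eq:step.one}, \eqref{eq:step.two} and the convexity of $\varphi$, we conclude that
\begin{equation}\label{eq:deficit}
\EE\,\varphi(Y) - \EE\,\varphi(Z) \geq \EE[\varphi(W) - \varphi(Z) - \varphi'(Z)(W - Z)] \geq 0.
\end{equation}
This proves \eqref{eq:two.blocks}.

\medskip
\noindent\emph{Step 3: any number of blocks.} The relation $\succeq_3$ is transitive. It is also preserved when both sides are multiplied by an independent nonnegative random variable with a finite third moment. To see this, condition on the value $r$ of that variable and use $(rx - z)_+^3 = r^3(x - z/r)_+^3$ for $r > 0$. Hence \eqref{eq:two.blocks} remains valid when the same $d - 2$ further block sizes are appended on both sides. The theorem now follows from the description of majorization by elementary steps in Section~\ref{sec:definitions}.

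\subsection{Proof of Theorem~\ref{thm:one.sided}}

By Theorem~\ref{thm:product}, $\Pi_{(n-1,n+1)} \succeq_3 \Pi_{(n,n)}$. For $p \geq 3$, independence and \eqref{eq:power.mixture} then give
\[
b_{n-1}(p)\,b_{n+1}(p) = \EE\big(\Pi_{(n-1,n+1)}^p\big) \geq \EE\big(\Pi_{(n,n)}^p\big) = b_n(p)^2.
\]

For (i), let $X_1$ equal $1$ with probability $q = n/(n+1)$ and $-n$ otherwise. This distribution is centered. For $k \leq n+1$, the sum $S_k$ is positive only if all its terms equal $1$. Hence $b_k(p) = q^k$ for these $k$, and equality holds in \eqref{eq:main}.

Statement (ii) follows from Lemma~\ref{lem:oscillation} with $\alpha = 1$ and $\beta = 0$, because \eqref{eq:main} at a given $n$ implies $\delta^2 b_n(p) \geq 0$.

For (iii), let $\PP(X_1 = 1) = \theta = 1 - \PP(X_1 = -1)$ with $0 < \theta < 1/2$, and put $\rho = \{\theta/(1-\theta)\}^{1/2} < 1$. Then
\[
b_n(p) = n^{-p}\{4\theta(1-\theta)\}^{n/2}\sum_{\substack{1 \leq s \leq n \\ s \equiv n \ (\mathrm{mod}\ 2)}} 2^{-n}\binom{n}{(n+s)/2}\,s^p\rho^s.
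\]
The numbers $(\pi n/2)^{1/2}\,2^{-n}\binom{n}{(n+s)/2}$ are uniformly bounded, and they tend to $1$ for fixed $s$ as $n \to \infty$ with the parity of $s$. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $s^p\rho^s$ over the even and the odd positive integers, respectively. By dominated convergence, the ratio $b_{n-1}(p)b_{n+1}(p)/b_n(p)^2$ tends to $(\Sigma_1/\Sigma_0)^2$ along even $n$ and to $(\Sigma_0/\Sigma_1)^2$ along odd $n$. One of these limits is less than $1$ unless
\[
\Sigma_0 - \Sigma_1 = \sum_{s \geq 1} s^p(-\rho)^s = 0.
\]
This power series is not identically zero, so its zeros in $(0,1)$ are isolated. We can therefore avoid them with $\theta$ as close to $1/2$ as we wish.

\subsection{Proof of Theorem~\ref{thm:central}}

We may assume that $\mu = 0$. Log-convex sequences are convex, so (a) implies (b). Lemma~\ref{lem:oscillation} shows that (b) implies (c). Suppose that (c) holds. If $p = 2$ and $\alpha = \beta$, then $R_n = \alpha\,\EE(X_1^2)/n$, which is log-convex, and strictly so when $X_1$ is not constant. If $p \geq 3$, then Theorem~\ref{thm:one.sided} applies to both $\{X_i\}$ and $\{-X_i\}$. Hence
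\[
R_n = \alpha\,\EE[(\bar X_n)_+^p] + \beta\,\EE[(\bar X_n)_-^p]
\]
is log-convex by \eqref{eq:mixture}. This proves (a).

We turn to strictness for $p \geq 3$. Assume that $\alpha\beta > 0$, that $X_1$ is not constant, and that $R_n^2 = R_{n-1}R_{n+1}$ for some $n \geq 2$. By \eqref{eq:mixture}, equality then holds in \eqref{eq:main} for both $\{X_i\}$ and $\{-X_i\}$.

Use the notation of Section~\ref{sec:proof.product} with $m = k = n$. A tangent to the graph of $x \mapsto (x-z)_+^3$ at a point larger than $z$ meets the graph only at that point. If $\PP(Z > 0, W \neq Z)$ were positive, then the middle term of \eqref{eq:deficit} would be positive for all sufficiently small $z \geq 0$. Taking $z = 0$ when $p = 3$, and using \eqref{eq:power.mixture} when $p > 3$, we would get $\EE(Y^p) > \EE(Z^p)$, which contradicts equality in \eqref{eq:main}. So $W = Z$ almost surely on $\{A > 0, B > 0\}$. By \eqref{eq:W.minus.Z}, on this event,
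\[
\frac{A - S_+}{A}\cdot\frac{B - T_+}{B} = \frac{1}{n^2}.
\]
Conditionally on the event, the two factors are i.i.d. Their product is a nonzero constant, so each factor is itself constant, and equal to $1/n$ or $-1/n$. The first factor is positive when all the summands are positive, which has positive probability. The constant is thus $1/n$. Consequently, $S = (n-1)A/n$ and $U = A/n$ almost surely on $\{A > 0\}$. By symmetry, $X_1 = \cdots = X_n$ almost surely on $\{S_n > 0\}$. The same argument for $\{-X_i\}$ gives this conclusion on $\{S_n < 0\}$.

It follows that the open set of vectors in $\R^n$ that are nonconstant and have a nonzero sum does not meet the support of $(X_1,\ldots,X_n)$. Any two distinct points $u$ and $v$ of the support of $X_1$ must then satisfy
\[
(n-1)u + v = 0 = u + (n-1)v.
\]
This forces $n = 2$ and $v = -u$. Being centered, $X_1$ is uniform on $\{-u,u\}$. But in that case $R_2/R_1 = 1/2$ and $R_3/R_2 = (1 + 3^{1-p})/2$, so $R_2^2 < R_1R_3$. This contradiction proves strictness.

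\subsection{Proof of Corollary~\ref{cor:vector}}

Let $\{e_i\}$ be an orthonormal basis of a separable real Hilbert space, and let $\{g_i\}$ be independent standard normal variables on an auxiliary probability space. The map $x \mapsto (\EE|g_1|^p)^{-1/p}\sum_i \langle x,e_i\rangle g_i$ is a linear isometry into $L^p$ of that space. It is therefore enough to consider $L^p(\lambda)$.

Choose a jointly measurable representative of $X_1$, and realize the $X_i$ as copies of it on a product space. For $\lambda$-almost every $t$, the real random variables $X_1(t),X_2(t),\ldots$ are then i.i.d., with mean $\mu(t)$ and a finite $p$th absolute moment. By Tonelli's theorem,
\[
\EE\|\bar X_n - \mu\|^p = \int \EE|\bar X_n(t) - \mu(t)|^p \,\lambda(\rd t).
\]
Theorem~\ref{thm:central} and \eqref{eq:mixture} give log-convexity. If $X_1$ is not almost surely constant, then the case $n = 1$ of this identity shows that $X_1(t)$ is nonconstant for a set of $t$ of positive measure. All the inequalities are then strict.

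\subsection{Proof of Theorem~\ref{thm:convex}}

For $x_0,\ldots,x_n \in I$, let $\Phi_k$ be the average of $f(k^{-1}\sum_{i \in D}x_i)$ over all $k$-element subsets $D$ of $\{0,\ldots,n\}$. We shall prove the deterministic inequality
\begin{equation}\label{eq:pointwise}
\Phi_{n-1} - 2\Phi_n + \Phi_{n+1} \geq 0, \qquad n \geq 2.
\end{equation}
Evaluating it at $(X_1,\ldots,X_{n+1})$ and taking expectations gives \eqref{eq:convex}. The expectations are finite because $f(\bar X_k)$ lies between an affine function of $\bar X_k$ and $k^{-1}\sum_{i \leq k}f(X_i)$.

In proving \eqref{eq:pointwise}, we may take $I$ to be compact. Let $\xi$ be a point at which $f''$ is smallest. Then
\[
f''(x) = f''(\max\{x,\xi\}) + \big[f''(\min\{x,\xi\}) - f''(\xi)\big].
\]
Both summands are continuous, nonnegative and convex. The first is nondecreasing and the second is nonincreasing. Inequality \eqref{eq:pointwise} is linear in $f$, holds with equality for affine $f$, and keeps its form under the reflection $x \mapsto -x$. It thus suffices to prove it for the class $\mathcal{C}$ of functions in $C^2(I)$ whose second derivative is nonnegative, nondecreasing and convex. We do so by induction on $n$, removing the smallest point.

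Let $f \in \mathcal{C}$, and label the points so that $x_0$ is the smallest. Put
\[
u = \frac{1}{n}\sum_{i=1}^n x_i, \qquad t_i = \frac{nu - x_i}{n-1}, \qquad t_{il} = \frac{nu - x_i - x_l}{n-2},
\]
for distinct $i,l \in \{1,\ldots,n\}$, with the convention $t_{12} = u$ when $n = 2$. The numbers $t_i$ are at least $x_0$, and their average is $u$. For real $r \geq 1$, define
\[
P_r(t) = r\,f\Big(\frac{x_0 + (r-1)t}{r}\Big), \qquad t \in I,
\]
and note that $P_r \in \mathcal{C}$. Sorting the subsets according to whether they contain the index $0$, we find that
\begin{align*}
(n+1)\Phi_{n+1} &= P_{n+1}(u), \\
(n+1)\Phi_n &= f(u) + \frac{1}{n}\sum_{i=1}^n P_n(t_i), \\
(n+1)\Phi_{n-1} &= \frac{2}{n}\sum_{i=1}^n f(t_i) + \binom{n}{2}^{-1}\sum_{i < l}P_{n-1}(t_{il}).
\end{align*}
Moreover,
\[
\binom{n}{2}^{-1}\sum_{i < l}P_{n-1}(t_{il}) \geq \frac{2}{n}\sum_{i=1}^n P_{n-1}(t_i) - P_{n-1}(u).
\]
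For $n = 2$, this holds because $P_1$ is constant. For $n \geq 3$, it is the induction hypothesis applied to the function $P_{n-1}$ and the $n$ points $x_1,\ldots,x_n$. With $h = f + P_{n-1} - P_n$, we obtain
\begin{equation}\label{eq:induction}
(n+1)(\Phi_{n-1} - 2\Phi_n + \Phi_{n+1}) \geq \frac{2}{n}\sum_{i=1}^n h(t_i) - 2f(u) - P_{n-1}(u) + P_{n+1}(u).
\end{equation}

We next check that $h$ is convex on $I \cap [x_0,\infty)$. Fix $t$ in this set. The function $\psi(v) = f''\{x_0 + v(t - x_0)\}$ is nonnegative, nondecreasing and convex on $[0,1]$, and
\begin{equation}\label{eq:h.second}
h''(t) = \psi(1) + \frac{(n-2)^2}{n-1}\,\psi\Big(\frac{n-2}{n-1}\Big) - \frac{(n-1)^2}{n}\,\psi\Big(\frac{n-1}{n}\Big).
\end{equation}
The first two coefficients add up to
\[
\omega = 1 + \frac{(n-2)^2}{n-1} = \frac{(n-1)^2}{n} + \frac{1}{n(n-1)}.
\]
By Jensen's inequality, the sum of the first two terms in \eqref{eq:h.second} is at least $\omega\,\psi(\bar v)$, where
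\[
\bar v = 1 - \frac{(n-2)^2}{\omega(n-1)^2}.
\]
From $n(n-2) \leq (n-1)^2$, we get
\[
\frac{n(n-2)^2}{(n-1)^2} \leq n - 2 \leq \frac{(n-1)^2}{n} \leq \omega.
\]
Thus $\bar v \geq (n-1)/n$ and $\omega \geq (n-1)^2/n$. Since $\psi$ is nonnegative and nondecreasing, $h''(t) \geq 0$.

Jensen's inequality now gives $n^{-1}\sum_{i=1}^n h(t_i) \geq h(u)$. The right-hand side of \eqref{eq:induction} is therefore at least
\[
P_{n-1}(u) - 2P_n(u) + P_{n+1}(u).
\]
This is nonnegative, because
\[
\frac{\partial^2}{\partial r^2}P_r(u) = \frac{(x_0 - u)^2}{r^3}\,f''\Big(u + \frac{x_0 - u}{r}\Big) \geq 0, \qquad r \geq 1.
\]
The induction is complete, and \eqref{eq:pointwise} follows.

\setlength{\bibsep}{0pt plus 0ex}

\end{document}
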